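# How Large Must an Integer Ray Be? A Square-Root Law for Cutting-Stock Column Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Porumbel's Integer Ray Method (IRM) optimizes the dual polytope of a Column Generation model by shooting integer rays from the origin. It is fast when these rays have small entries. We ask how large the entries must become before the method can stop, *i.e.*, before some ray proves the rounded-up LP bound. We study the Gilmore–Gomory model of `Cutting-Stock` with $n$ distinct integer weights, capacity $C$, and patterns that are not capped by the demands. When $n$ and $C/n$ both tend to infinity, the worst-case answer is
$$(C/n)^{(1/2+o(1))\,n},$$
essentially the square root of the bound given by Cramer's rule. The lower bound holds for every way of generating rays, on instances of total demand at most $C$. In the same regime, this formula also gives the largest facet coefficient of the unbounded knapsack polytope and the inverse of the smallest non-zero fractional part of the LP bound. The law for rays extends to `Elastic Cutting-Stock` with a fixed integer power penalty of degree at least two. Finally, profit-indexed Dynamic Programming without dominance pruning needs $2^{\Theta(\sqrt C)}$ states in the worst case before the IRM can stop, whereas weight-indexed pricing needs $C+1$.

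## 1 Introduction

A `Cutting-Stock` instance consists of a capacity $C\in\mathbb Z_+$, distinct integer weights $w_1,\dots,w_n\in[1..C]$, and non-zero demands $\mathbf b\in\mathbb Z_+^n$. A *pattern* is a vector $\mathbf a\in\mathbb Z_+^n$ with $\mathbf w^\top\mathbf a\le C$. The Gilmore–Gomory bound [8], usually computed by Column Generation (CG), is the value of the dual Linear Program (LP)
$$\mathrm{OPT}=\max\{\mathbf b^\top\mathbf x:\ \mathbf x\in\mathcal P\},\qquad \mathcal P=\{\mathbf x\ge \mathbf 0_n:\ \mathbf a^\top\mathbf x\le1\text{ for all patterns }\mathbf a\}.\tag{1.1}$$

The Integer Ray Method (IRM) [15] explores $\mathcal P$ along integer directions $\mathbf r$. For each of them, an *intersection sub-problem* returns the last feasible multiple $t^*\mathbf r$, and thus a lower bound on OPT. The rays are refined until the lower bound and an upper bound round up to the same integer. The sub-problem is solved by Dynamic Programming (DP), with $\mathbf r$ as the profit vector and one state per profit value.

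This approach pays off when $\mathbf r$ stays smaller than $\mathbf w$, as it mostly does in the experiments of [15]. The failures reported there are attributed to excessive refining, and better ray generators are suggested as a remedy. This leads to a question about the polytope itself: **if the rays were chosen in the best possible way, how large would they have to be?**

Let $H(n,C)$ be the worst-case size of the entries needed to stop (Definition 2). We prove that
$$\ln H(n,C)=\Big(\frac12+o(1)\Big)\,n\ln\frac Cn\qquad\text{as }\min\{n,\,C/n\}\to\infty.\tag{1.2}$$
The weights have about $\log_2C$ bits each, but the last ray may need about $\frac n2\log_2(C/n)$ bits per entry. Both directions of (1.2) need an argument.

1. *Why the exponent is not 1.* A pattern may contain about $C/n$ copies of an item. However, an additive-combinatorial exchange shows that the multiplicities in *tight* patterns behave, for the purpose of bounding determinants, as if they were $O(\sqrt{C/n})$.
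2. *Why the exponent is not less than 1/2.* We build instances in which all but $o(n)$ items form a single chain, and each link multiplies the required precision by $(C/n)^{1/2-o(1)}$.

### 1.1 Context and Related Ideas

#### 1.1.1 Integer Dual Solutions in CG

Scaled integer dual solutions are also used to obtain numerically safe bounds, for graph coloring by Held, Cook and Sewell [10] and for `Bin-Packing` by Baldacci et al. [2]. A modest scaling factor guarantees a small loss in the LP value (Section 2.2). Our question is different, because an arbitrarily small loss can change the rounded-up value. Faenza and Sanità [6] study how well knapsack polytopes are approximated by inequalities with small coefficients.

#### 1.1.2 Large Coefficients in Polyhedral Combinatorics

The closest results concern 0/1 data, where the dimension is the only parameter. Håstad [9] showed that threshold functions may need weights $n^{(1/2-o(1))n}$. The ill-conditioned matrices of Alon and Vu [1] give the same growth for facets of 0/1 polytopes [16]. In both cases, the lower bound essentially meets Hadamard's determinant bound. Exponential denominators are also known in fractional graph coloring [5]. For Gomory's cyclic group problem, Köppe and Zhou [12, Appendix B] bound the denominators of extreme functions from above, and a proxy for them from below.

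For (1.1), we have found no earlier estimate in terms of both $n$ and $C$ beyond Cramer's rule. Unlike in the 0/1 setting, that rule does not give the right exponent here.

#### 1.1.3 Origins of the Techniques

Exchange arguments based on additive combinatorics underlie the knapsack proximity results of Chen et al. [4] and Bringmann [3]. Proposition 1 is a version of this idea for unbounded patterns, based on Kneser's theorem [11]. Encoding several equations in the digits of one knapsack constraint is classical [7, 14], as is the use of a geometric recurrence to force large numbers. The contribution of our construction is to sustain such a recurrence with $o(n)$ auxiliary items and a nearly minimal capacity.

### 1.2 Paper Organization

Section 2 gives the definitions. Section 3 proves the upper bound and Section 4 constructs the hard instances. Section 5 derives (1.2) and its consequences for the IRM, followed by conclusions in Section 6.

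## 2 Certifying Rays

### 2.1 Formal Definition

A *ray* is a non-zero vector $\mathbf r\in\mathbb Z_+^n$, and its *height* is $\|\mathbf r\|_\infty$. Directions with a negative entry leave $\mathcal P$ immediately and can be ignored. The intersection sub-problem returns
$$t^*=\max\{t\geq 0:\ t\mathbf r\in\mathcal P\}=1\big/\max\{\mathbf a^\top\mathbf r:\ \mathbf a\text{ a pattern}\}.$$

**Definition 1.** *A ray $\mathbf r$ is certifying if $\lceil\mathbf b^\top(t^*\mathbf r)\rceil=\lceil\mathrm{OPT}\rceil$.*

The IRM stops when its two bounds have the same ceiling [15, §3.1]. Since OPT lies between them, it cannot stop before solving the sub-problem on a certifying ray.

**Definition 2.** *$H(n,C)$ is the smallest integer such that every instance with at most $n$ items and capacity at most $C$ has a certifying ray of height at most $H(n,C)$.*

As in model (4.2) of [15], patterns need not satisfy $\mathbf a\le\mathbf b$. When we impose this condition, we speak of the *capped model*. A pattern $\mathbf a$ is *tight* at $\mathbf x$ if its constraint holds with equality.

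### 2.2 Two Elementary Bounds

**Small rays come within one bin.** Let $\mathbf x$ be optimal and $N=\|\mathbf b\|_1$. For $\mathbf r=\lfloor N\mathbf x\rfloor$ we have $\mathbf r/N\in\mathcal P$ and $\mathbf b^\top\mathbf r/N>\mathrm{OPT}-1$. Thus only the last bin can require a height above $N$.

**Cramer's rule gives $(eC/n)^n$.** Every $\mathbf x\in\mathcal P$ has entries in $[0,1]$. If an optimal vertex $\mathbf x$ has common denominator $q$, then $q\mathbf x$ is a certifying ray of height at most $q$. On its support, $\mathbf x$ solves a non-singular system of tight patterns. After multiplying column $i$ by $w_i/C$, every row has $\ell_1$-norm at most 1. Hence we can take $q\le\prod_i(C/w_i)\le C^n/n!\le(eC/n)^n$. This also holds in the capped model.

## 3 The Upper Bound

### 3.1 Exchanges Among Items of Similar Weight

Fix profits $\mathbf x\in\mathbb R^n$. We call $\mathbf a\in\mathbb Z_+^n$ *efficient* if no vector of $\mathbb Z_+^n$ with the same weight has a larger profit. If $\mathbf x\in\mathcal P$, all tight patterns are efficient.

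Given a non-empty set $J$ of items, let $\rho=\max_{i\in J}x_i/w_i$. The *loss* of $i\in J$ is $\lambda_i=\rho w_i-x_i\ge0$, and $i$ is *lossy* if $\lambda_i>0$. We rank the items of $J$ from 1 to $|J|$ by non-decreasing loss. The item of rank 1 has loss zero, and we write $w^*$ for its weight. Among multisets of items of $J$ with equal weight, a smaller total loss means a larger profit.

We use Kneser's theorem [11]: *if $X,Y$ are non-empty subsets of a finite abelian group and $K$ is the stabilizer of $X+Y$, then $|X+Y|\ge|X+K|+|Y+K|-|K|$.*

**Proposition 1.** *Let $\mathbf a$ be efficient. Counting with multiplicity:*

*(a) $\mathbf a$ contains fewer than $w^*$ lossy items of $J$;*

*(b) if all weights in $J$ lie in $(S/2,S]$ and $1\le p<|J|$, then $\mathbf a$ contains fewer than $5S/p$ lossy items of $J$ of rank greater than $p$.*

*Proof.* Any $d$ elements of an abelian group of order $d$ contain a non-empty sub-multiset with sum zero, by the pigeonhole principle on partial sums.

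(a) Among $w^*$ lossy items, some non-empty sub-multiset has weight divisible by $w^*$. Replacing it by copies of the item of rank 1 keeps the weight and increases the profit.

(b) Let $X\subseteq\mathbb Z/w^*\mathbb Z$ be the set of residues of the weights of ranks $1,\dots,p$. Two weights in $J$ differ by less than $S/2<w^*$, so $|X|=p$. Also $0\in X$. Let $G$ be the subgroup generated by $X$. Its index $d$ is at most $S/p$.

Write $jX$ for the $j$-fold sumset. If $(j+1)X\ne G$, the stabilizer $K$ of $(j+1)X$ is a proper subgroup of $G$. Then $X$ meets at least two cosets of $K$, and Kneser's theorem gives
$$|(j+1)X|\ge|jX|+|X+K|-|K|\ge|jX|+p/2.$$
Thus $jX\ne G$ implies $|jX|\ge(j+1)p/2$. For $\kappa=\lfloor2S/p\rfloor$, this would exceed $S\ge|G|$. Hence $\kappa X=G$.

Suppose $\mathbf a$ contains a multiset $U$ of at least $5S/p$ lossy items of rank greater than $p$. While at least $d$ of them remain, remove a non-empty sub-multiset whose weight has its residue in $G$. The removed items form a multiset $U'$ with residue in $G$ and
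$$|U'|>|U|-d\ge4S/p\ge2\kappa.$$
Choose $\kappa$ items of rank at most $p$, with repetitions allowed, that have the same total residue. They weigh at most $\kappa S$, while $U'$ weighs more than $\kappa S$. Adding copies of the item of rank 1 therefore gives a multiset $U''$ with exactly the weight of $U'$.

Let $\lambda>0$ be the smallest loss in $U'$. The total loss of $U''$ is at most $\kappa\lambda$, and that of $U'$ is at least $|U'|\lambda>\kappa\lambda$. Replacing $U'$ by $U''$ contradicts efficiency. □

### 3.2 From Exchanges to Denominators

For $n\le C$, define
$$Q(n,C)=\big(e^{10}\sqrt{C/n}\big)^n\;C^{\log_2n+2}.$$

**Proposition 2.** *Consider at most $n\le C$ items with distinct positive integer weights and profits $\mathbf x$. Suppose the space is spanned by efficient vectors that have weight at most $C$ and integer profit. Then $q\mathbf x$ is integer for some positive integer $q\le Q(n,C)$.*

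*Proof.* Let $R=\sqrt{C/n}\ge1$, $S_s=nR\,2^{-s}$ and $\bar s=\lceil\log_2n\rceil$. We partition the items as follows:

- *heavy* items have $w_i>S_0$;
- *class $s$*, for $0\le s<\bar s$, consists of the $n_s$ items with $S_{s+1}<w_i\le S_s$;
- *class $\bar s$* consists of the items with $w_i\le S_{\bar s}$; note that $S_{\bar s}\le R$.

Losses and ranks are computed within each non-empty class $s$, using its best ratio $\rho_s$.

**Merging the items of zero loss.** In class $s$, these items satisfy $x_i=w_i\rho_s$. We replace their variables by the single variable $\rho_s$. This writes $\mathbf x=E\mathbf x'$ for an integer matrix $E$ of full column rank.

Each of the given vectors $\mathbf a$ yields an integer row $\mathbf a'=E^\top\mathbf a$ with $\mathbf a'^\top\mathbf x'\in\mathbb Z$, and these rows span the space of $\mathbf x'$. Choose a non-singular square matrix of such rows, and let $q$ be its absolute determinant. Then $q\mathbf x'$ is integer, and so is $q\mathbf x$.

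**Scaling the columns.** We multiply each column by a factor $\theta$ and bound the contributions to the $\ell_1$-norm of a row.

- For the merged variables, take $\theta=1/C$. Their coefficients sum to at most $\mathbf w^\top\mathbf a$, so they contribute at most 1.
- For heavy items, take $\theta=1/R$. There are at most $C/S_0=R$ of them in $\mathbf a$, so they contribute at most 1.
- For lossy items of class $\bar s$, take $\theta=1/R$. They contribute at most 1, by Proposition 1(a).
- For a lossy item of rank $p+1$ in a class $s<\bar s$, take $\theta=p^2/(nS_s)$. We have $p^2=\sum_{j=1}^p(2j-1)$, so by Proposition 1(b) this class contributes at most
$$\frac1{nS_s}\sum_{j=1}^{n_s-1}(2j-1)\frac{5S_s}{j}\le\frac{10\,n_s}{n}.$$
These classes together contribute at most 10.

Every scaled row has $\ell_1$-norm at most 13. Hadamard's inequality gives $q\le13^n\prod\theta^{-1}$.

**Multiplying the factors.** There are at most $\log_2n+2$ merged variables. In a class $s<\bar s$, we have $\theta^{-1}=R\,(y_s/p)^2$ with $y_s=n2^{-s/2}$. A product of terms $y_s/p$ over $j$ distinct positive integers $p$ is at most $y_s^j/j!\le e^{y_s}$. Since $2\sum_{s\ge0}y_s<7n$, we obtain
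$$q\le(13e^7R)^n\,C^{\log_2n+2}\le Q(n,C).\qquad\square$$

**Theorem 1.** *Let $n\le C$. For any instance with at most $n$ items and capacity at most $C$, every vertex of $\mathcal P$ has a common denominator $q\le Q(n,C)$. In particular, $H(n,C)\le Q(n,C)$.*

*Proof.* Let $\mathbf x\neq\mathbf 0_n$ be a vertex, and delete the items with $x_i=0$. The restrictions of the tight patterns are still tight, so they are efficient and have profit 1. They span the remaining space because $\mathbf x$ is a vertex. Apply Proposition 2. The bound on $H$ follows as in Section 2.2. □

## 4 Instances That Require Large Rays

**Rationale.** We want tight patterns containing $M$ copies of an item $u_j$ and one copy of $u_{j+1}$. Their equations allow a dual component proportional to $(-M)^j$, which only a very large ray can represent. Each such pattern must be completed by auxiliary items. Using a new auxiliary item for each $j$ would spend half of all items, and its free dual value would break the chain. We therefore share the auxiliary items within blocks of length $k$, and let consecutive blocks overlap.

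### 4.1 Prescribing the Tight Patterns

**Proposition 3.** *Let $\mathbf c\in\mathbb Z_+^d$ with $c_1=1$. Let $A\in\mathbb Z_+^{d\times n}$ have distinct non-zero columns, each at most $\mathbf c$. Let $\mathbf h\in\mathbb Z^n$ satisfy $\mathbf h^\top\mathbf a\le0$ for all solutions $\mathbf a\in\mathbb Z_+^n$ of $A\mathbf a=\mathbf c$, and let $\mathcal T$ be the set of solutions with $\mathbf h^\top\mathbf a=0$.*

*For any integer $C\ge C_0=\prod_s(c_s+1)-1$, define*
$$B_s=\prod_{s'>s}(c_{s'}+1)\ \ (s\ge2),\qquad B_1=C-\sum_{s\ge2}B_sc_s,\qquad \mathbf w=\sum_sB_sA_s,$$
*where $A_s$ is row $s$ of $A$. Then the weights are distinct integers in $[1..C]$. Moreover, arbitrarily close to $\mathbf w/C$ there is a positive point $\mathbf x^\circ\in\mathcal P$ whose tight patterns are exactly $\mathcal T$, and which is a linear combination of $\mathbf h$ and the rows of $A$.*

*Proof.* We have $C=\sum_sB_sc_s$, and $\sum_{s'>s}B_{s'}c_{s'}<B_s$ for every $s$. The claim on the weights follows from the uniqueness of mixed-radix representations.

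Start from $\mathbf x=\mathbf w/C$, whose tight patterns are those of weight $C$. Suppose the tight patterns of the current $\mathbf x$ are those of weight $C$ that satisfy the first $s-1$ equations. For each of them,
$$B_s\,A_s^\top\mathbf a\le\sum_{s'\ge s}B_{s'}c_{s'}<B_s(c_s+1),$$
so $A_s^\top\mathbf a\le c_s$. Replace $\mathbf x$ by $\mathbf x+\epsilon(A_s-c_s\mathbf x)$. For small $\epsilon>0$, the point stays positive and feasible. Exactly those tight patterns that also satisfy equation $s$ remain tight.

After $d$ steps, the tight patterns are the solutions of $A\mathbf a=\mathbf c$. Adding a small positive multiple of $\mathbf h$ gives $\mathbf x^\circ$. □

### 4.2 Items and Patterns

Fix integers $M\ge2$, $k\ge2$ and $T\ge4$. Set
$$L=M+1,\qquad\sigma=7Lk,\qquad\tau=Lk+(k+1)\sigma,\qquad\ell=(T-3)k.$$
The table lists the items, their columns in $A$, and their entries in $\mathbf h$. The ranges are $0\le t<T$, $0\le i\le k+1$ and $0\le j\le Tk+2$.

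| Item | Row 1 | Row 2 | Row 3 | Row 4 | Row 5 | Row 6 | $\mathbf h$ |
|---|---|---|---|---|---|---|---|
| $e_t$ | 1 | 0 | 0 | 0 | 0 | $\tau(T-t)$ | $k\tau t^2+2kt$ |
| $z_i$ | 0 | 1 | 0 | $k+1-i$ | 0 | 0 | $Mi^2+(i+1)^2$ |
| $f_t$ | 0 | 0 | 1 | 0 | 0 | $\sigma t+L$ | $-\sigma kt^2$ |
| $g_t$ | 0 | 0 | 1 | 1 | 0 | $\sigma t$ | $-\sigma kt^2+2Lkt$ |
| $u_j$ | 0 | 0 | 0 | 0 | 1 | $j$ | $-j^2$ |
| $\mathbf c$ | 1 | 1 | $k+1$ | $k+1$ | $L$ | $\tau T+(k+1)L+1$ | |

There are $T(k+3)+k+5$ items. Their columns are distinct, non-zero and at most $\mathbf c$. Since $\tau=Lk(7k+8)$, we have $c_6+1\le Lk(7k+9)T\le12Lk^2T$. Therefore
$$C_0+1=4(k+2)^2(L+1)(c_6+1)\le576\,k^4M^2T.\tag{4.1}$$

We write the unit vector of an item as its name in boldface. For $0\le t<T$ and $0\le i\le k+1$, define
$$\mathbf P_{t,i}=M\mathbf u_{tk+i}+\mathbf u_{tk+i+1}+\mathbf z_i+\mathbf e_t+i\,\mathbf g_t+(k+1-i)\,\mathbf f_t.$$

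**Proposition 4.** *Every solution $\mathbf a$ of $A\mathbf a=\mathbf c$ in non-negative integers satisfies $\mathbf h^\top\mathbf a\le0$. The solutions attaining equality are exactly the vectors $\mathbf P_{t,i}$.*

*Proof.* Rows 1–5 say that $\mathbf a$ contains one item $e_t$, one item $z_i$, $i$ items of type $g$, $k+1-i$ items of type $f$, and $L$ items of type $u$.

Write the indices of the $f$ and $g$ items as $t+\delta_p$, for $1\le p\le k+1$. Write those of the $u$ items as $tk+\varepsilon_l$, for $1\le l\le L$. Row 6 becomes
$$\sum_l\varepsilon_l+\sigma\sum_p\delta_p=Li+1.\tag{4.2}$$
We now expand $\mathbf h^\top\mathbf a$. The terms in $t^2$ cancel because $k\tau=Lk^2+(k+1)\sigma k$. The terms linear in $t$ add up to $-2kt\,(\sum\varepsilon_l+\sigma\sum\delta_p-Li-1)$, which is zero by (4.2). What remains is
$$\mathbf h^\top\mathbf a=Mi^2+(i+1)^2-\sum_l\varepsilon_l^2-\sigma k\sum_p\delta_p^2+2Lk\sum_{p\text{ of type }g}\delta_p.$$

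**Case 1: some $\delta_p\ne0$.** Using $\delta_p\le\delta_p^2$ and $k\ge2$, we get
$$\mathbf h^\top\mathbf a\le L(k+2)^2-(\sigma-2L)k=L(4+6k-6k^2)<0.$$

**Case 2: all $\delta_p=0$.** Now (4.2) reads $\sum_l(\varepsilon_l-i)=1$, and the expression reduces to $1-\sum_l(\varepsilon_l-i)^2\le0$. Equality holds exactly when one $\varepsilon_l$ is $i+1$ and the other $M$ are $i$. This means $\mathbf a=\mathbf P_{t,i}$. □

Proposition 3 therefore applies with $\mathcal T=\{\mathbf P_{t,i}\}$, a set of $T(k+2)$ patterns.

### 4.3 Eliminating the Auxiliary Items

For $0\le j\le\ell$, consider the third difference
$$\mathbf D_j=\mathbf u_{j+3k}-3\mathbf u_{j+2k}+3\mathbf u_{j+k}-\mathbf u_j.$$

**Proposition 5.** *For $0\le j<\ell$, the vector $M\mathbf D_j+\mathbf D_{j+1}$ is a linear combination of the patterns in $\mathcal T$. The coefficients sum to zero and have absolute value at most $24k$.*

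*Proof.* Let $\nabla$ be the forward difference in $t$. Set $\mathbf F_t=\mathbf e_t+(k+1)\mathbf f_t$ and $\mathbf G_t=\mathbf g_t-\mathbf f_t$, so that the auxiliary part of $\mathbf P_{t,i}$ is $\mathbf z_i+\mathbf F_t+i\mathbf G_t$. Write $j=tk+i$ with $0\le i<k$ and $t\le T-4$. Then
$$\nabla^3\mathbf P_{t,i}=M\mathbf D_j+\mathbf D_{j+1}+\nabla^3\mathbf F_t+i\nabla^3\mathbf G_t.$$

We next use the overlap between blocks. For $i'\in\{0,1\}$, the patterns $\mathbf P_{t+1,i'}$ and $\mathbf P_{t,k+i'}$ contain the same $u$ items. Hence
$$\mathbf O_{t,i'}:=\mathbf P_{t+1,i'}-\mathbf P_{t,k+i'}=\mathbf z_{i'}-\mathbf z_{k+i'}+\nabla\mathbf F_t+i'\nabla\mathbf G_t-k\mathbf G_t.$$
With $\mathbf W_t=\mathbf O_{t,1}-\mathbf O_{t,0}$, this gives $\nabla\mathbf W_t=\nabla^2\mathbf G_t$ and $\nabla^2\mathbf O_{t,0}=\nabla^3\mathbf F_t-k\nabla^2\mathbf G_t$. Substituting,
$$M\mathbf D_j+\mathbf D_{j+1}=\nabla^3\mathbf P_{t,i}-\nabla^2\mathbf O_{t,0}-k\nabla\mathbf W_t-i\nabla^2\mathbf W_t.$$
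The right-hand side only involves the blocks $t,\dots,t+3$. Its coefficients sum to zero, and their absolute values sum to at most $8+8+8k+16i\le24k$. □

### 4.4 Demands That Exceed an Integer Bound Only Slightly

We complete the instance by setting
$$\mathbf b=48k\sum_{\mathbf a\in\mathcal T}\mathbf a+\mathbf D_0,\qquad m=48k\,|\mathcal T|.$$
Every item occurs in some pattern of $\mathcal T$, and the entries of $\mathbf D_0$ are at least $-3$. Thus each demand is at least $48k-3$, and $\mathbf a\le\mathbf b$ for all $\mathbf a\in\mathcal T$. The total demand is $48kT(k+2)(L+k+3)$. This is at most $C_0$, because $c_6>22LkT$ and $L+k+3\le(k+2)(L+1)$.

**Theorem 2.** *For every capacity $C\ge C_0$, this instance has the following properties.*

*(a) $m<\mathrm{OPT}\le m+4M^{-\ell}$.*

*(b) Let $\mathbf r$ be a ray such that*
$$\mathbf b^\top\mathbf r>m\max_{\mathbf a\in\mathcal T}\mathbf a^\top\mathbf r.\tag{4.3}$$
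*Then $\|\mathbf r\|_\infty\ge M^\ell/4$. Moreover, there is $\eta\ge1$ such that $|\mathbf D_j^\top\mathbf r-(-M)^j\eta|\le\eta$ for $0\le j\le\ell$.*

*(c) Every certifying ray satisfies (4.3). This also holds in the capped model.*

*Proof.* **The optimum exceeds $m$.** On the items $u_j$, the rows of $A$ and the vector $\mathbf h$ are polynomials in $j$ of degree at most two. They are therefore orthogonal to $\mathbf D_0$, and so is the point $\mathbf x^\circ$ of Proposition 3. Hence $\mathbf b^\top\mathbf x^\circ=m$.

Let $\mathbf y$ equal $(-M)^j$ on $u_j$ and zero on the other items. It is orthogonal to every pattern of $\mathcal T$, so $\mathbf x^\circ+\epsilon\mathbf y\in\mathcal P$ for all small $|\epsilon|$. On the other hand,
$$\mathbf b^\top\mathbf y=\mathbf D_0^\top\mathbf y=\big((-M)^k-1\big)^3\ne0.$$
Choosing the sign of $\epsilon$ gives $\mathrm{OPT}>m$.

**An inequality for arbitrary vectors.** Take any real vector $\mathbf r$ and any $q\ge\max_{\mathbf a\in\mathcal T}\mathbf a^\top\mathbf r$. Define
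$$\Lambda=\sum_{\mathbf a\in\mathcal T}(q-\mathbf a^\top\mathbf r),\qquad\psi_j=\mathbf D_j^\top\mathbf r,\qquad\eta=(-M)^{-\ell}\psi_\ell.$$
All terms of $\Lambda$ are non-negative, so Proposition 5 gives $|M\psi_j+\psi_{j+1}|\le24k\Lambda$. By telescoping,
$$|\psi_j-(-M)^j\eta|=\Big|\sum_{l=j}^{\ell-1}(-1)^{l-j}M^{j-l-1}(M\psi_l+\psi_{l+1})\Big|\le24k\Lambda.\tag{4.4}$$
The case $j=0$ yields
$$\mathbf b^\top\mathbf r-mq=\psi_0-48k\Lambda\le\eta-24k\Lambda.\tag{4.5}$$
For non-negative $\mathbf r$, we also have $|\eta|\le4M^{-\ell}\|\mathbf r\|_\infty$.

**The three claims.** For the upper bound in (a), apply (4.5) to a point of $\mathcal P$ with $q=1$.

For (b), take $q=\max_{\mathbf a\in\mathcal T}\mathbf a^\top\mathbf r$. The left-hand side of (4.5) is a positive integer, so $\eta\ge1+24k\Lambda$. This gives the bound on the height, and (4.4) gives the second assertion.

For (c), the optimum of the capped model is at least OPT. In either model, a certifying ray therefore has $\mathbf b^\top(t^*\mathbf r)>m$. In both models $\mathbf a^\top(t^*\mathbf r)\le1$ for all $\mathbf a\in\mathcal T$, and (4.3) follows. □

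On these instances, the ray $\mathbf w$ already proves the bound $m$, which is within $4M^{-\ell}$ of the optimum. The large rays are needed only to cross the integer $m$.

## 5 The Square-Root Law and Its Consequences

### 5.1 Rays, Facets and Fractional Parts

We consider two more quantities, both maximized over instances with at most $n$ items and capacity at most $C$:

- $\Phi(n,C)$ is the largest absolute entry in a primitive integer facet normal of the knapsack polytope $\mathcal K=\operatorname{conv}\{\mathbf a\in\mathbb Z_+^n:\mathbf w^\top\mathbf a\le C\}$;
- $\Psi(n,C)$ is the largest value of $1/(\mathrm{OPT}-\lfloor\mathrm{OPT}\rfloor)$ when OPT is not an integer.

**Theorem 3.** *Let $Z$ be any of $H,\Phi,\Psi$, and let $\Gamma=C/n$. If $n$ and $\Gamma$ exceed an absolute constant, then*
$$-O\big(n\ln\ln\Gamma+\sqrt n\,\ln\Gamma\big)\ \le\ \ln Z(n,C)-\frac n2\ln\Gamma\ \le\ 10n+(\log_2n+2)\ln C.$$
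*Hence $Z(n,C)=(C/n)^{(1/2+o(1))n}$ as $\min\{n,C/n\}\to\infty$. For $H$ and $\Psi$, the lower bound holds with total demand at most $C$.*

*Proof.* **Upper bound.** The claim is $Z\le Q$, and for $H$ this is Theorem 1. The same theorem shows that OPT is a multiple of $1/q$ for some $q\le Q$, so $\Psi\le Q$.

The polyhedra $\mathcal K$ and $\mathcal P$ form an anti-blocking pair. Thus every facet of $\mathcal K$, other than a non-negativity constraint, has the form $\mathbf x^\top\mathbf a\le1$ for a vertex $\mathbf x$ of $\mathcal P$. This gives $\Phi\le Q$.

**Lower bound.** Apply Section 4 with
$$k=\big\lfloor\min\{\sqrt n,\ \ln\Gamma\}\big\rfloor,\qquad T=\Big\lfloor\frac{n-k-5}{k+3}\Big\rfloor,\qquad M=\Big\lfloor\sqrt{\Gamma/(576k^3)}\Big\rfloor.$$
For large $n$ and $\Gamma$, we have $k\ge2$, $T\ge4$ and $M\ge2$. The instance has at most $n$ items. Since $kT\le n$, inequality (4.1) gives $C_0<C$.

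Theorem 2 shows that $H$ and $\Psi$ are at least $M^\ell/4$. Since $\mathrm{OPT}>m$, the non-negative point $\mathbf b/m$ lies outside $\mathcal K$, so it violates a facet with a non-negative normal. This normal satisfies (4.3), and so $\Phi\ge M^\ell/4$ as well.

Finally, $\ell=n-O(n/k+k)$ and $\ln M=\frac12\ln\Gamma-O(\ln\ln\Gamma)$. Our choice of $k$ gives $(n/k+k)\ln\Gamma=O(n+\sqrt n\ln\Gamma)$. This proves the stated lower bound. Both error terms are $o(n\ln\Gamma)$. □

In particular, fix a sufficiently large $n$ and let $C$ grow. The required height is then $C^{\,n/2\pm O(\sqrt n)}$, although every weight is at most $C$.

### 5.2 `Elastic Cutting-Stock`

In the elastic model of [15, §4.1] with a power penalty, patterns may weigh up to $2C$. The constraint of pattern $\mathbf a$ is
$$\mathbf a^\top\mathbf x\le\max\{1,\ \mathbf w^\top\mathbf a/C\}^\alpha.$$
The experiments in [15] use $\alpha=2$ and $\alpha=3$. We define certifying rays and $H_\alpha(n,C)$ as before, using this polytope and keeping $w_i\le C$.

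**Theorem 4.** *For every fixed integer $\alpha\ge2$, we have $H_\alpha(n,C)=(C/n)^{(1/2+o(1))n}$ as $\min\{n,C/n\}\to\infty$.*

*Proof.* Consider an instance of capacity $C'\le C$, and let $\mathbf x\le\mathbf 1_n$ be an optimal vertex. The cost of a pattern is a non-decreasing function of its weight. Hence the tight patterns, restricted to the support of $\mathbf x$, are still tight and are efficient. Their profits with respect to $(C')^\alpha\mathbf x$ are integers. Proposition 2 gives $H_\alpha(n,C)\le C^\alpha Q(n,2C)$.

Conversely, $\mathbf w/C$ strictly satisfies the constraints of all patterns heavier than $C$. The point $\mathbf x^\circ+\epsilon\mathbf y$ from Theorem 2 can be taken arbitrarily close to $\mathbf w/C$. Thus it is feasible in the elastic model, whose optimum therefore exceeds $m$. The patterns of $\mathcal T$ still cost 1, so every certifying ray satisfies (4.3). The lower bound follows as in Theorem 3. □

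### 5.3 The Number of DP States

A large ray does not by itself imply a large DP table, because Algorithm 3 of [15] stores its profit values in a linked list. It does, however, keep a state for every value $\mathbf r^\top\mathbf a$ with $\mathbf a\le\mathbf b$ a pattern. We call these values the *realizable profits* of $\mathbf r$.

**Theorem 5.** *For every sufficiently large $C$, there is an instance of capacity $C$ and total demand $O(\sqrt C)$ on which every certifying ray has $2^{\Omega(\sqrt C)}$ realizable profits. This holds with or without caps. On any instance of capacity $C$, every ray has $2^{O(\sqrt C)}$ realizable profits.*

*Proof.* Since the weights are distinct, patterns correspond to distinct partitions of integers up to $C$. The classical bound on the partition function gives at most $(C+1)e^{\pi\sqrt{2C/3}}$ patterns. This proves the last claim.

For the first claim, take $M=k=2$ and $T=\lfloor\sqrt{C/536}\rfloor\ge64$. Then $c_6=132T+10$ and $C_0<256(132T+11)\le536T^2\le C$. The total demand is $O(T)$. Item $u_j$ weighs $c_6+1+j\le134T+13$.

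Write $\mathbf D_j=\mathbf D_j^+-\mathbf D_j^-$, where each part consists of four items. For $I\subseteq[1..T-3]$, let
$$\mathbf a(I)=\sum_{s\in I}\mathbf D_{2s}^++\sum_{s\in[1..T-3]\setminus I}\mathbf D_{2s}^-.$$
Its weight is at most $4(T-3)(134T+13)\le C$. It uses each item at most 8 times, so $\mathbf a(I)\le\mathbf b$. Its profit is
$$\mathbf r^\top\mathbf a(I)=\mathbf r^\top\mathbf a(\emptyset)+\sum_{s\in I}\mathbf D_{2s}^\top\mathbf r.$$
For a certifying ray, Theorem 2 gives $(4^s-1)\eta\le\mathbf D_{2s}^\top\mathbf r\le(4^s+1)\eta$. Each of these numbers is positive and exceeds the sum of the preceding ones. The $2^{T-3}$ profits are therefore distinct. □

With this DP, the IRM takes time exponential in the total demand on these instances, whatever its ray generator. Weight-indexed pricing uses only $C+1$ states. The theorem concerns the DP without dominance pruning. Discarding dominated states, as in Nemhauser and Ullmann [13], leaves at most one state per weight. It does not remove the need for large rays.

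## 6 Conclusions

For uncapped `Cutting-Stock`, the integer rays needed to prove the rounded-up Gilmore–Gomory bound have worst-case height $(C/n)^{(1/2+o(1))n}$, when $n$ and $C/n$ both tend to infinity. The same formula describes the largest facet coefficients of the unbounded knapsack polytope. These are worst-case results, and they are consistent with the small rays observed on benchmarks in [15].

They do show that the stopping rule matters. A ray of height at most the total demand always comes within one bin, but no choice of rays makes the last bin cheap on every instance. The same limit applies to any CG code that certifies $\lceil\mathrm{OPT}\rceil$ with a single scaled integer dual solution.

We have not determined the leading constant in the capped model. Theorem 2 still applies there, but the exchanges of Proposition 1 may violate the caps. Our results only place that constant between $1/2$ and $1$. The exact exponent of $C$ for a fixed number of items also remains open.
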